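\documentclass[letterpaper,12pt]{article}

\usepackage{enumitem}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\States}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Reg}{\mathrm{Reg}^\star_\gamma}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\pstep}[1]{\par\smallskip\noindent\textbf{#1}\quad}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Approximately Regret-Optimal Control of Finite-State Systems Against the Clairvoyant Benchmark}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a known system with $n$ states, driven by observed exogenous disturbances, and compare deterministic causal policies with the clairvoyant controller, that is, with all lookahead benchmarks at once. We show that a controller with at most $n$ memory states always attains the optimal regret up to a factor that depends on $n$ alone. For discounted regret the factor is $O(n^2)$, for every discount factor and with no additive term. For long-run average regret the factor is $4n$. Neither factor depends on the dynamics or on the size of the rewards. The controllers are computed from games on pairs of states and store no window of disturbances. Two examples show that the long-run result is essentially sharp: no memory bound that is independent of the rewards gives a factor below $n-1$, and fewer than $n-1$ memory states give no finite factor.
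\end{abstract}

\section{Introduction}
\label{sec:introduction}

A controller that must act before the disturbances are known can be judged by how much it loses relative to a controller that knows them in advance. Minimizing the largest such loss requires no stochastic model. Unlike robust control, it also demands good performance when the disturbances are favorable.

We study this criterion for systems of the form
\begin{align}
\label{eq:dynamics}
s_{t+1}=f(s_t,a_t,w_t),
\end{align}
with finitely many states, actions and disturbances. Polatov and Sabag \cite{polatov} solved the problem in which the comparison is with \emph{one prescribed} benchmark that sees $k$ disturbances ahead. Their controller simulates the benchmark with a delay of $k$ steps, which leads to a dynamic program (DP) on $|\States|^2|\W|^k$ states. The guarantee is tied to the chosen benchmark, and the memory grows exponentially with $k$.

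The linear-quadratic theory has neither limitation. There the benchmark is the clairvoyant controller, which dominates all others, and the regret-optimal controller is a state feedback combined with a filter of the same order as the plant \cite{sabag}. This raises a basic question for finite-state systems. Can a controller that is no larger than the plant compete with unlimited lookahead, and how close can it come to the optimal regret?

We answer this question for arbitrary finite-state systems, with matching upper and lower orders in the long-run regime. The obstacle is that the state of the clairvoyant controller may depend on the entire future, so no finite delay reveals it. Recording the best accumulated reward for every possible benchmark state is sufficient, but this vector can take infinitely many values. Our controller replaces it with a single state of the plant.

\noindent\textbf{Related work:}
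Regret against the clairvoyant controller appears in automata theory as regret against word strategies. Hunter, P\'erez and Raskin proved that its threshold problem is undecidable for mean payoffs \cite{hprMP}. For a fixed discount factor, they solved an additive-gap version in polynomial space \cite{hprDS}. For undiscounted sums, Filiot et al.\ \cite{filiot} showed that deciding a given regret bound is EXPTIME-complete, and that the existence of some finite bound is decidable in exponential time. Small controllers are known when the regret is zero, both for finite sums \cite{akl} and for discounted sums \cite{boker}. We are not aware of an earlier multiplicative guarantee that depends only on the number of states and holds whatever the value of the optimal regret.

Several of our tools come from this literature. The operator in Definition~\ref{def:operator} describes a one-token game \cite{bagnol,boker}, and Step~1 in the proof of Theorem~\ref{thm:discounted} quantifies the copycat argument of \cite{boker}. The safe actions in the proof of Theorem~\ref{thm:average} follow the idea of Joker games \cite{kuperberg,filiot}. Letting copies of an automaton track one another is also a known device \cite{bagnol,acharya}. The new ingredients are the use of cheap \emph{cycles} of such copies to obtain a causal controller, and a counting argument which keeps these cycles cheap forever.

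\noindent\textbf{Contributions:} For every system with $n$ states, we prove the following.
\begin{itemize}
\item For each discount factor, a controller with $n$ memory states has regret at most $O(n^2)$ times the optimum over all deterministic causal policies.
\item For long-run average regret, a controller with $n$ memory states achieves the factor $4n$. In both regimes, synthesis only requires games on $\States\times\States$.
\end{itemize}
We also show that, in the worst case over systems, the memory size is optimal up to one state. The long-run factor is optimal up to a constant among all designs whose memory is bounded independently of the rewards.

Section~\ref{sec:setting} defines the problem and Section~\ref{sec:results} states the results. Section~\ref{sec:examples} gives the two examples behind the lower bounds. The upper bounds are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusions} lists what remains open.

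\section{Setting and Problem Formulation}
\label{sec:setting}

This section fixes the model, which is that of \cite{polatov}, and the two regret criteria.

\subsection{Notation}
We write $w_i^j=(w_i,\dots,w_j)$ and $\bw=(w_0,w_1,\dots)$. The letters $c$ and $b$ usually denote the states of the controller and of the benchmark. A superscript $+$ marks a state after one transition. For $\gamma\in(0,1)$, the effective horizon is $H:=1/(1-\gamma)$.

\subsection{Disturbance-Driven Systems and Controllers}
The sets $\States,\A,\W$ are finite and $n:=|\States|$. The system starts at $s_0$, follows \eqref{eq:dynamics}, and earns $r(s_t,a_t,w_t)$ at time $t$, where $|r|\le R$. Nothing else is assumed about $f$ or $r$. In particular, actions may be irreversible.

A causal policy $\pi$ chooses $a_t$ as an arbitrary deterministic function of $w_0^{t-1}$. Its returns from a state $s$ are
\[
V(s,\pi;\bw):=\sum_{t=0}^\infty\gamma^t r(s_t,a_t,w_t),
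\qquad
V_T(s,\pi;\bw):=\sum_{t=0}^{T-1}r(s_t,a_t,w_t).
\]
A \emph{controller with $M$ memory states} is a causal policy of the form
\begin{align}
\label{eq:memory}
a_t=\alpha(s_t,z_t),\qquad z_{t+1}=\phi(z_t,s_t,w_t),
\end{align}
where $z_0$ is fixed and $z_t$ takes at most $M$ values. In our constructions $\phi$ does not depend on $s_t$, so the memory is a filter driven by the disturbance alone.

\subsection{The Clairvoyant Benchmark and Dynamic Regret}
Let $V^\infty(s;\bw)$ and $V_T^\infty(s;\bw)$ be the largest returns that any action sequence achieves from $s$ on $\bw$. The discounted regret and its optimum are
\begin{align*}
\Regret_\gamma(s,\pi)&:=\sup_{\bw}\big\{V^\infty(s;\bw)-V(s,\pi;\bw)\big\},\\
\Reg(s)&:=\min_{\pi}\Regret_\gamma(s,\pi).
\end{align*}
The minimum is over all causal policies, with unrestricted memory. It is attained because the policies form a compact product space on which the regret is continuous.

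No benchmark earns more than $V^\infty$, and the receding-horizon rule with lookahead $k$ earns at least $V^\infty-2R\gamma^kH^2$. Hence $\Regret_\gamma(s_0,\pi)$ is the supremum of the regret of \cite{polatov} over all lookahead depths and all benchmarks.

Without discounting, we define
\begin{align*}
\Regret_T(\pi)&:=\max_{\bw}\big\{V_T^\infty(s_0;\bw)-V_T(s_0,\pi;\bw)\big\},\\
\rho(\pi)&:=\limsup_{T\to\infty}\frac{\Regret_T(\pi)}{T},
\qquad \rho^\star:=\inf_\pi\rho(\pi).
\end{align*}
Thus $\rho^\star$ is the optimal long-run regret of a single policy that serves all horizons.

\section{Main Results}
\label{sec:results}

We start from an easier problem, in which an opponent moves the benchmark and the controller sees the benchmark's current state.

\begin{definition}[Pair operator]
\label{def:operator}
For $\gamma\in(0,1]$ and $d:\States^2\to\mathbb R\cup\{+\infty\}$, let
\begin{align*}
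Q_d(c,b,a):=\max_{w\in\W,\,a'\in\A}
\Big\{r(b,a',w)-r(c,a,w)+\gamma\,d\big(f(c,a,w),f(b,a',w)\big)\Big\}
\end{align*}
and $(\mathcal Rd)(c,b):=\min_{a\in\A}Q_d(c,b,a)$. For $\gamma<1$, the operator $\mathcal R$ is a monotone contraction on real-valued functions, and $J$ denotes its fixed point.
\end{definition}

A minimizer $\sigma(c,b)$ cannot be implemented, since $b$ is unknown. To remove the dependence on $b$, place several copies of the system in a line from $c$ to $b$, each tracking the next one. The action of the first copy depends only on the first two states. If the line begins with a path to a known state $z$, followed by a cycle through $z$, then this action is causal. A new cycle must be inserted at every step. The line nevertheless stays short, because a cycle can be deleted whenever a state repeats. It remains to ensure that the inserted cycles cost little more than the deleted ones. The following definitions make this precise.

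\begin{definition}[Tracking certificate]
\label{def:certificate}
Let $\gamma\in(0,1]$ and $g\ge0$. A certificate of level $g$ consists of a set $P\subseteq\States^2$, maps $d:P\to\mathbb R$ and $\sigma:P\to\A$, and disjoint subsets of $\States$ called \emph{classes}, one of which contains $s_0$. With $d:=+\infty$ outside $P$, we require:
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item $Q_d(c,b,\sigma(c,b))\le d(c,b)+g$ for all $(c,b)\in P$.
\item For each class $K$ and each $w$, a single class $K^w$ contains $f(c,\sigma(c,b),w)$ for all $(c,b)\in P$ with $c\in K$.
\item For each class $K$, the digraph $(K,P\cap K^2)$ is strongly connected and has at least one edge. The sum of $d$ along each of its cycles is nonnegative.
\end{enumerate}
\end{definition}

A \emph{path} of length $m$ is a sequence $(x_0,\dots,x_m)$ whose consecutive pairs lie in $P$. For $m\ge1$, we \emph{advance} it under $w$, with last action $a'$, by setting
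\[
x_i^+:=f\big(x_i,\sigma(x_i,x_{i+1}),w\big)\quad(i<m),
\qquad x_m^+:=f(x_m,a',w).
\]
By (C1), the result is again a path. When (C1) is summed along the path, the intermediate rewards cancel:
\begin{multline}
\label{eq:advance}
r(x_m,a',w)-r\big(x_0,\sigma(x_0,x_1),w\big)+\gamma\sum_{i<m}d(x_i^+,x_{i+1}^+)\\
\le\sum_{i<m}d(x_i,x_{i+1})+mg.
\end{multline}
A closed path is advanced with $a'=\sigma(x_0,x_1)$. It then stays closed, and the two remaining rewards in \eqref{eq:advance} cancel as well.

The arrows $K\to K^w$ define a digraph on the classes. A \emph{region} $\Omega$ is the union of the classes in one of its strongly connected components. The following objects are defined separately in each region.
\begin{itemize}
\item The number $\lambda\ge0$ is the smallest mean of $d$ along a cycle in a class of $\Omega$. The \emph{excess} of a path inside a class is $\sum_i(d(x_i,x_{i+1})-\lambda)$. Closed paths have nonnegative excess.
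\item For $x,y$ in a class $K$, $D(x,y)$ is the least excess of a path from $x$ to $y$ in $K$. Fix a minimizing path with no repeated state. It has length zero if $x=y$.
\item For $z\in K$, $e(z)$ is the least excess of a simple cycle through $z$ in $K$, where loops count as cycles. Fix a minimizing cycle and call it the \emph{ring} of $z$.
\item Put $\eta:=g+(1-\gamma)\lambda$ and $\tau_j:=\eta\sum_{i=1}^j\gamma^{-i}$. The \emph{core} is a largest set $Z\subseteq\Omega$ such that $e(z)\le\tau_{|Z|}$ for all $z\in Z$.
\end{itemize}
They are computed by minimum cycle means \cite{karp}, shortest paths and sorting.

\begin{definition}[Ring controller]
\label{def:controller}
The memory $z$ is a core state in the class $K$ of the current state $c$. Initially it is any core state in the class of $s_0$.

\emph{Action:} concatenate the fixed path from $c$ to $z$ with the ring of $z$. If $x_1$ is the second state of this path, apply $\sigma(c,x_1)$.

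\emph{Update:} if $K^w$ lies in the same region as $K$, advance the ring of $z$ under $w$ and let $z^+$ be a core state on the advanced ring. Otherwise let $z^+$ be any core state of $K^w$.
\end{definition}

Lemma~\ref{lem:core} shows that these choices exist. They are fixed in advance as functions of $(z,w)$. Note that $z$ need not follow a trajectory of the system, since it may jump along the ring.

\begin{theorem}[Discounted regret]
\label{thm:discounted}
For every system with $n$ states and every $\gamma\in(0,1)$, there is a controller $\hat\pi$ with $n$ memory states such that
\begin{align}
\label{eq:discounted}
\Regret_\gamma(s_0,\hat\pi)\le228\,n^2\,\Reg(s_0).
\end{align}
The controller is either a static state feedback or a ring controller. It is computed by solving $O(n\log(n+H))$ discounted games on at most $n^2$ pairs of states, together with a number of arithmetic operations polynomial in $n$, $|\A|$, $|\W|$ and $\log H$.
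\end{theorem}

The bound \eqref{eq:discounted} holds for one controller against every lookahead benchmark of every depth. The factor involves none of $\gamma$, $R$, $|\A|$ and $|\W|$. As in the linear theory, the controller combines the current state with a filter of the size of the plant.

\subsection*{Regret in the long-run case}

\begin{theorem}[Long-run regret]
\label{thm:average}
For every system with $n$ states, there are a number $g^\star\in[0,\rho^\star]$ and a ring controller $\hat\pi$ such that
\begin{align}
\label{eq:average}
\Regret_T(\hat\pi)\le4n\,g^\star T+10\,n^4R\qquad\text{for all }T\ge1.
\end{align}
In particular,
\[
g^\star\le\rho^\star\le\rho(\hat\pi)\le4n\,g^\star\le4n\,\rho^\star.
\]
For integer rewards, $g^\star$ and $\hat\pi$ are computable in time polynomial in $n$, $|\A|$, $|\W|$ and $R$.
\end{theorem}

The factor $4n$ is a worst-case bound. For a given system, $\rho(\hat\pi)$ is the maximum cycle mean on the reachable triples $(c,z,b)$. One can therefore compute the interval $[g^\star,\rho(\hat\pi)]$, which contains the optimum.

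\subsection*{Limits on the factor and on the memory}

\begin{theorem}[Lower bounds]
\label{thm:lower}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For all $n\ge2$, $M\ge1$ and $\varepsilon>0$, there are a system with $n$ states and $|\A|=|\W|=2$, and a constant $C$, with the following properties. For all $\gamma$,
\[
\rho^\star\le1+\varepsilon,\qquad \Reg(s_0)\le(1+\varepsilon)H,
\]
whereas every controller $\pi$ with $M$ memory states has
\[
\rho(\pi)\ge n-1,\qquad\Regret_\gamma(s_0,\pi)\ge(n-1)H-C.
\]
\item For all $n\ge3$, there is a system with $n$ states and rewards in $\{0,1\}$ such that $\rho^\star=0$ and $\Reg(s_0)\le1$ for all $\gamma$, whereas every controller $\pi$ with fewer than $n-1$ memory states has $\rho(\pi)\ge1/n$ and $\Regret_\gamma(s_0,\pi)\ge H/n-2$.
\end{enumerate}
\end{theorem}

By Theorems~\ref{thm:average} and~\ref{thm:lower}, the worst-case long-run factor is infinite with $n-2$ memory states. It lies between $n-1$ and $4n$ with any fixed number $M\ge n$ of memory states, however large. In particular, storing a disturbance window of any fixed length cannot improve the order of the factor.

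\section{Examples}
\label{sec:examples}

The two examples in this section prove Theorem~\ref{thm:lower}. In both, we bound the difference $S_T$ between the rewards of a benchmark trajectory and of the controller over the first $T$ steps. The discounted difference equals $(1-\gamma)\sum_{T\ge1}\gamma^{T-1}S_T$. Thus an upper or lower bound of the form $\beta T+C$ on $S_T$, valid for all $T$, gives the same bound with $H$ in place of $T$.

\medskip\noindent\textbf{Capacity expansion:}
This example is a version of multislope ski rental \cite{lotker} with resets. The state $s\in\{0,\dots,n-1\}$ is a capacity, with $s_0=0$, and $\A=\W=\{0,1\}$. Action $1$ buys a unit of capacity, and disturbance $0$ destroys all capacity. For an integer $B\ge nM$, let
\[
f(s,a,w)=w\cdot\min\{s+a,\,n-1\},\qquad r(s,a,w)=sw-aB^{s+1}.
\]

Split the disturbances into episodes, each consisting of a run of ones ended by a zero or by the horizon. In an episode with $t$ ones, no trajectory earns more than $\sum_{j=1}^{n-1}\max\{t-B^j,0\}$. Consider the causal policy that buys unit $j\le n-1$ after seeing $B^j$ ones in the current episode. If $B^j\le t$, this unit contributes at least $t-2B^j-1$, and otherwise it contributes zero. The regret in the episode is therefore at most
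\[
\sum_{j\ge1:\,B^j\le t}(B^j+1)\le\frac{B+1}{B-1}\,t.
\]
For large $B$, this gives $S_T\le(1+\varepsilon)T$.

Now fix a controller with $M$ memory states and choose $w_t=1-a_t$. The state stays at $0$, and the controller pays $B$ whenever $a_t=1$. Its memory evolves autonomously, so from time $M$ on its actions are periodic with period at most $M$.

If the period contains a purchase, the benchmark that never buys has $S_T\ge B(T/M-2)\ge(n-1)T-2B$. Otherwise $w_t=1$ for all $t\ge M$. The benchmark that buys all units starting at time $M$ then has $S_T\ge(n-1)(T-M-n)-\sum_{j=1}^{n-1}B^j$. This proves part~(a).

\medskip\noindent\textbf{Cyclic probing:}
Let $m=n-1$, $\A=\W=\mathbb Z_m$, $\States=\mathbb Z_m\cup\{*\}$ and $s_0=*$. In state $*$ the reward is zero. The system stays there if $a=w$, and moves to state $w$ otherwise. From a state $i\in\mathbb Z_m$, it moves to $w$ and earns $1$ if $w\ne i+1$ and $0$ if $w=i+1$, regardless of the action.

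Consider the policy $a_t=t\bmod m$. As long as $w_t=a_t$, every trajectory earns zero. At the first mismatch the policy loses at most $1$. From then on its state is the previous disturbance, and it earns the largest possible reward at every step. Hence $S_T\le1$.

Against a controller with fewer than $m$ memory states, choose $w_t=a_t$. The controller stays at $*$ and earns nothing. The sequence $w_t$ is eventually periodic, with preperiod and period less than $m$. Therefore $w_t\ne w_{t-1}+1$ at least once per period. A benchmark that leaves $*$ at time $0$ has $S_T\ge T/n-2$. This proves part~(b).

\section{Proofs}
\label{sec:proofs}

We first analyze the ring controller of an arbitrary certificate. The proofs of the two theorems then construct suitable certificates.

\begin{lemma}[The core is never lost]
\label{lem:core}
Let $Z$ be the core of a region $\Omega$, and let $z\in Z$ belong to the class $K$. If $K^w\subseteq\Omega$, then the ring of $z$, advanced under $w$, contains a state of $Z$. Moreover, $Z$ meets every class of $\Omega$.
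\end{lemma}

\begin{proof}
Let the ring have length $m$. By (C2), the advanced ring is a closed path in $K^w$. By \eqref{eq:advance}, its excess $e^+$ satisfies
\[
\gamma(e^++m\lambda)\le e(z)+m\lambda+mg,
\qquad\text{so}\qquad
\gamma e^+-m\eta\le\tau_{|Z|}.
\]
Decompose it into simple cycles with lengths $m_i$ and excesses $e_i$. Then $\sum_i(\gamma e_i-m_i\eta)\le\tau_{|Z|}$. Since $\tau_{|Z|}\ge0$, some term of this sum is at most $\tau_{|Z|}$. For that term,
\[
e_i\le\gamma^{-1}\big(\tau_{|Z|}+m_i\eta\big)
\le\gamma^{-m_i}\tau_{|Z|}+\tau_{m_i}
=\tau_{|Z|+m_i}.
\]
Each of the $m_i$ distinct states $x$ on this cycle has $e(x)\le e_i$. If none of them belonged to $Z$, adding them to $Z$ would contradict its maximality.

The core is nonempty, because $e=0$ on a cycle of mean $\lambda$. Any class of $\Omega$ can be reached from any other by arrows $K\to K^w$ inside $\Omega$. Applying the first claim along these arrows proves the second.
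\end{proof}

A class $K$ \emph{covers} a state $b$ if $(y,b)\in P$ for some $y\in K$. For $c,z\in K$ and such a state $b$, define the potential
\[
\Psi(c,z,b):=D(c,z)+\min_{y\in K:\,(y,b)\in P}\big\{D(z,y)+d(y,b)\big\}.
\]

\begin{lemma}[One-step inequality]
\label{lem:step}
Suppose that the ring controller has state $c\in K$ and memory $z$, that it applies the action $a$, and that $K$ covers $b$. For all $w$ and $a'$, the class $K^w$ covers $b^+:=f(b,a',w)$. If $K^w$ lies in the same region as $K$, then
\begin{align}
\label{eq:step}
r(b,a',w)-r(c,a,w)+\gamma\Psi(c^+,z^+,b^+)\le\Psi(c,z,b)+\tau_n+3n\eta.
\end{align}
\end{lemma}

\begin{proof}
Let $y$ attain the minimum in $\Psi(c,z,b)$. Concatenate the fixed path from $c$ to $z$, the ring of $z$, and the fixed path from $z$ to $y$. This gives a path $(x_0,\dots,x_m)$ in $K$ with $m\le3n-2$. Append $x_{m+1}=b$ and advance the whole path under $w$ with last action $a'$.

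The first state takes the controller's action, so $x_0^+=c^+$. By (C2), the states $x_0^+,\dots,x_m^+$ lie in $K^w$. Since $(x_m^+,b^+)\in P$, this class covers $b^+$.

Suppose that the region does not change. Every edge of the ring occurs in the path, so every state of the advanced ring occurs among $x_0^+,\dots,x_m^+$. In particular, $z^+$ does. Splitting the advanced path at $z^+$ gives
\[
\Psi(c^+,z^+,b^+)\le\sum_{i\le m}d(x_i^+,x_{i+1}^+)-m\lambda.
\]
By construction,
\[
\sum_{i\le m}d(x_i,x_{i+1})=\Psi(c,z,b)+e(z)+m\lambda.
\]
Applying \eqref{eq:advance} to this path of length $m+1$ bounds the left side of \eqref{eq:step} by $\Psi(c,z,b)+e(z)+m\eta+g$. Finally, $e(z)\le\tau_n$ and $g\le\eta$.
\end{proof}

For the discounted case we need three properties of the fixed point $J$. Write $\ell(c,a):=Q_J(c,c,a)$, so that $J(c,c)=\min_a\ell(c,a)$.

\begin{lemma}
\label{lem:J}
Let $\gamma<1$. For all states $b,c,x$, the following hold.
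\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $V^\infty(b;\bw)-V^\infty(c;\bw)\le J(c,b)$ for all $\bw$. In particular, $J$ has a nonnegative sum along every cycle.
\item If a causal policy $\pi$ has first action $a$, then
\[
J(c,b)\le Q_J(c,b,a)\le\sup_{\bw}\big\{V^\infty(b;\bw)-V(c,\pi;\bw)\big\}.
\]
\item $J(c,b)\le J(c,x)+J(x,b)$, and $Q_J(c,b,a)\le J(c,b)+\ell(c,a)$ for all $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma_J(c,b)$ minimize $Q_J(c,b,\cdot)$.

For (i), let a trajectory from $c$ use $\sigma_J$ to track an optimal trajectory from $b$. Telescoping the fixed-point equation shows that it loses at most $J(c,b)$.

For (ii), answer each action of $\pi$ with a pair $(w,a')$ that attains the maximum in $Q_J$. Since $Q_J\ge J$, telescoping shows that the discounted reward difference is at least $Q_J(c,b,a)$.

For (iii), put $J'(c,b):=\min_x\{J(c,x)+J(x,b)\}$. Inequality \eqref{eq:advance} uses only (C1), so it applies to $J$ and $\sigma_J$ with $g=0$. On a minimizing path $(c,x,b)$ it gives $\mathcal RJ'\le J'$. Iterating $\mathcal R$ yields $J\le J'$.

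Now let $\bar a=\sigma_J(c,b)$ and $x^+=f(c,\bar a,w)$. By the triangle inequality just proved, the expression maximized in $Q_J(c,b,a)$ is at most
\begin{multline*}
\big[r(c,\bar a,w)-r(c,a,w)+\gamma J(c^+,x^+)\big]\\
+\big[r(b,a',w)-r(c,\bar a,w)+\gamma J(x^+,b^+)\big].
\end{multline*}
The two brackets are at most $\ell(c,a)$ and $J(c,b)$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discounted}]
There are four steps. The first treats short effective horizons. The second restricts the controller to actions with small $\ell$ at a controlled cost. The third builds a certificate from these actions, and the last bounds the regret of its ring controller.

Write $r^\star:=\Reg(s_0)$. By Lemma~\ref{lem:J}, $0\le J(s_0,s_0)\le r^\star$. For a fixed $\bw$ and a controller trajectory $(c_t,a_t)$, put $v_t(s):=V^\infty(s;w_t^\infty)$ and
\[
\xi_t:=v_t(c_t)-r(c_t,a_t,w_t)-\gamma v_{t+1}(c_{t+1}).
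\]
The regret on $\bw$ equals $\sum_t\gamma^t\xi_t$. Expanding $v_t(c_t)$ by one step and using Lemma~\ref{lem:J}(i) gives
\begin{align}
\label{eq:local}
\xi_t\le\ell(c_t,a_t).
\end{align}

\pstep{Step 1: Short horizons.}
Consider the static feedback $a=\sigma_J(c,c)$, for which $\ell(c,a)=J(c,c)$. Taking $a'=a$ in $Q_J$ gives $\gamma J(c^+,c^+)\le J(c,c)$. A state reached at time $t$ can also be reached, under the same feedback, in at most $\min\{t,n-1\}$ steps. By \eqref{eq:local}, the regret is at most
\begin{align}
\label{eq:static}
\sum_{t\ge0}\gamma^{\,t-\min\{t,n-1\}}J(s_0,s_0)=(n-1+H)\,J(s_0,s_0).
\end{align}
This proves the theorem if $H<2n$ or $J(s_0,s_0)=0$. From now on, assume that $H\ge2n$ and $J(s_0,s_0)>0$. Then $\gamma^n\ge1-n/H\ge1/2$.

\pstep{Step 2: Restricting the actions.}
For $\theta>0$ and $U\subseteq\States$, the \emph{allowed} actions at $c\in U$ are
\[
\A(c):=\{a:\ \ell(c,a)\le\theta,\ f(c,a,w)\in U\text{ for all }w\}.
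\]
If all these sets are nonempty, let $d$ be the fixed point on $U\times\States$ of the pair operator with the minimum restricted to $\A(c)$. Then $d\ge J$. Call $U$ \emph{$\theta$-feasible} if, in addition,
\begin{align}
\label{eq:feasible}
d\le J+5n\theta\qquad\text{on }U\times\States.
\end{align}
We claim that for every $\theta\ge2r^\star$, some $\theta$-feasible set contains $s_0$.

Let $L:=\lfloor H/(2n)\rfloor$ and $q:=\gamma^{-L}$. Then $L\ge H/(4n)$, and $q^n\le2$ because $\gamma^{nL}\ge1-nL/H$. The $n$ intervals $(r^\star q^j,r^\star q^{j+1}]$, $0\le j<n$, are disjoint, and none contains $\Reg(s_0)$. One of them, say $(u,qu]$, therefore contains no value $\Reg(c)$. Note that $qu\le\theta$. Set
\[
U:=\{c:\Reg(c)\le u\}.
\]

For $c\in U$, let $\pi_c$ be regret-optimal from $c$. A benchmark can copy the first $t$ actions of $\pi_c$. Hence, after any $t\le L$ disturbances, the continuation of $\pi_c$ has regret at most $\gamma^{-t}u\le qu$ from its current state $c_t$. By the choice of $u$, this forces $c_t\in U$. By Lemma~\ref{lem:J}(ii), it also gives $\ell(c_t,a_t)\le\theta$. The first $L$ actions of $\pi_c$ are thus allowed.

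Fix $w_0^{L-1}$ and any benchmark trajectory from a state $b$. Let $X$ be its discounted reward minus that of $\pi_c$ over these $L$ steps. Let $\pi'$ be the continuation of $\pi_c$. For every extension $\bw$ of the fixed prefix,
\begin{align*}
X+\gamma^L\big[V^\infty(b_L;w_L^\infty)-V(c_L,\pi';w_L^\infty)\big]
&\le V^\infty(b;\bw)-V(c,\pi_c;\bw)\\
&\le J(c,b)+u,
\end{align*}
where the last step uses Lemma~\ref{lem:J}(i). Taking the supremum over $w_L^\infty$ and using Lemma~\ref{lem:J}(ii), we obtain
\[
X+\gamma^LJ(c_L,b_L)\le J(c,b)+u.
\]
Restarting the optimal policy every $L$ steps is a strategy in the restricted game. Telescoping over the blocks gives $d\le J+u/(1-\gamma^L)$. Since $\gamma^{-L}\ge1+L/H$, we have $1/(1-\gamma^L)\le1+H/L\le5n$. This proves the claim.

A feasible set can be found without knowing $\Reg$. Start from $U=\States$. Repeatedly delete states with no allowed action and, when there are none, states $c$ at which \eqref{eq:feasible} fails for some $b$. Enlarging $U$ enlarges the allowed sets and lowers $d$, so no state of a feasible set is ever deleted. The procedure therefore finds the largest $\theta$-feasible set, using at most $n$ games.

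Try $\theta=2^iJ(s_0,s_0)$ for $i=0,1,\dots$, until $s_0$ survives. By the claim, this happens with
\begin{align}
\label{eq:theta}
\theta\le4r^\star.
\end{align}
By \eqref{eq:static}, it takes $O(\log(n+H))$ trials. Fix the resulting $\theta$, $U$ and $d$.

\pstep{Step 3: Building the certificate.}
Let $\delta(x,y):=J(x,y)+J(y,x)$. This function satisfies the triangle inequality, and $\delta(x,x)\le2\theta$ on $U$. Suppose that $x,y\in U$ take allowed actions under the same $w$. Apply the second inequality of Lemma~\ref{lem:J}(iii) to $(x,y)$ and to $(y,x)$. On adding the two, the rewards cancel:
\begin{align}
\label{eq:delta}
\gamma\,\delta(x^+,y^+)\le\delta(x,y)+2\theta.
\end{align}

Put $\delta_0:=2\theta$ and $\delta_{j+1}:=(\delta_j+2\theta)/\gamma$. For each $j$, partition $U$ into the connected components of the graph that joins $x$ and $y$ when $\delta(x,y)\le\delta_j$. These partitions become coarser as $j$ grows, so the partitions for $j$ and $j+1$ coincide for some $j\le n-1$. Take their blocks as the classes. Since $\delta_j\le2(j+1)\theta\gamma^{-j}\le4n\theta$,
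\begin{align}
\label{eq:diameter}
\delta(x,y)\le4n\theta|K|\qquad\text{for all }x,y\text{ in a class }K.
\end{align}

Let $P:=U\times\States$ and $g:=0$, and let $\sigma$ be a minimizer in the restricted game. Condition (C1) is the fixed-point equation. By \eqref{eq:delta}, equal or adjacent states of a class move, under allowed actions, to states with $\delta\le\delta_{j+1}$. These lie in a common class, and connectivity gives (C2). Condition (C3) follows from $d\ge J$ and Lemma~\ref{lem:J}(i).

In every region, $\lambda\le d(c,c)\le\theta+5n\theta\le6n\theta$, where $c$ is any state of the region. Also $\tau_n\le2n\eta$ and $\eta=(1-\gamma)\lambda$. The additive term in \eqref{eq:step} therefore satisfies
\begin{align}
\label{eq:slack}
\tau_n+3n\eta\le30n^2\theta(1-\gamma).
\end{align}

\pstep{Step 4: Summing over the regions.}
Run the ring controller on a fixed $\bw$. It never returns to a region that it has left. Suppose that it occupies a region with $N$ states at times $t_0,\dots,t_1$. Let $b_t$ be an optimal trajectory for $w_{t_0}^\infty$ that starts at $b_{t_0}=c_{t_0}$. Write $r_t^b$ and $r_t^c$ for the two rewards, and $\Psi_t:=\Psi(c_t,z_t,b_t)$. By \eqref{eq:step}, \eqref{eq:slack} and Lemma~\ref{lem:J}(i),
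\begin{align*}
\sum_{t=t_0}^{t_1-1}\gamma^t\xi_t
&=\sum_{t=t_0}^{t_1-1}\gamma^t(r_t^b-r_t^c)+\gamma^{t_1}\big[v_{t_1}(b_{t_1})-v_{t_1}(c_{t_1})\big]\\
&\le\gamma^{t_0}\Psi_{t_0}+\gamma^{t_1}\big[J(c_{t_1},b_{t_1})-\Psi_{t_1}\big]+30n^2\theta(\gamma^{t_0}-\gamma^{t_1}).
\end{align*}

For the entry term, take $y=z$ in the definition of $\Psi$. Using $\lambda\ge0$, \eqref{eq:feasible} and \eqref{eq:diameter},
\[
\Psi(c,z,c)\le d(c,z)+d(z,c)\le\delta(c,z)+10n\theta\le14nN\theta.
\]
For the exit term, each of the two minimizing paths in $\Psi$ has fewer than $N$ edges. Hence $d\ge J$ and the triangle inequality give
\[
J(c,b)-\Psi(c,z,b)\le2N\lambda\le12nN\theta.
\]
The step that leaves the region has $\xi_{t_1}\le\theta$, by \eqref{eq:local}. For the last region, the same estimates hold for every finite $t_1$, and we let $t_1\to\infty$.

The sizes $N$ sum to at most $n$, and the differences $\gamma^{t_0}-\gamma^{t_1}$ sum to at most $1$. The regret is therefore at most $27n^2\theta+30n^2\theta=57n^2\theta$. Together with \eqref{eq:theta}, this proves \eqref{eq:discounted}.
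\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:average}]
Here $\gamma=1$. We use two facts about finite mean-payoff games of perfect information. First, every position has a value, and each player has a positional strategy that guarantees the value from all positions \cite{ehrenfeucht}. Second, for integer payoffs, the values and such strategies are computable in time polynomial in the size of the game and the largest absolute payoff \cite{zwick}.

\pstep{Step 1: The lower bound $g^\star$.}
For $P\subseteq\States^2$, call an action $a$ \emph{$P$-safe} at $c$ if
\[
\big(f(c,a,w),f(c,a',w)\big)\in P\qquad\text{for all }a'\text{ and }w.
\]
Let $\Gamma(P)$ be the following mean-payoff game. At $(c,b)$, the minimizer chooses $a$, and the maximizer then chooses $(w,a')$. The payoff is $r(b,a',w)-r(c,a,w)$, and the play moves to $(f(c,a,w),f(b,a',w))$. If $a$ is not $P$-safe at $c$, the play moves instead to an absorbing position with payoff $2R+1$ per round.

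For $g\in[0,2R]$, let $P_0:=\States^2$, and let $P_{j+1}$ be the set of pairs whose value in $\Gamma(P_j)$ is at most $g$. Shrinking $P$ can only raise the values. The sets $P_j$ therefore decrease, and they stabilize within $n^2$ rounds at a set $P^g$. Define
\[
g^\star:=\min\{g\in[0,2R]:(s_0,s_0)\in P^g\}.
\]
The minimum exists because $P^{2R}=\States^2$ and the values of all the games $\Gamma(P)$ form a finite set.

Let $\pi$ be a causal policy and take $g=\rho(\pi)\in[0,2R]$. Let $P_\pi$ consist of the pairs $(c,b)$ such that, on some finite disturbance word, $\pi$ leads from $s_0$ to $c$ and some action sequence leads from $s_0$ to $b$. We show by induction that $P_\pi\subseteq P_j$ for all $j$.

Assume that $P_\pi\subseteq P_j$, and take a pair in $P_\pi$ witnessed by a word of length $t_0$. Let the minimizer continue to play $\pi$ after this word. All its actions are $P_\pi$-safe, since a benchmark can copy $\pi$ and then deviate in the current step. They are therefore $P_j$-safe. The total payoff after $t$ rounds is at most $\Regret_{t_0+t}(\pi)+2Rt_0$. The pair thus has value at most $g$, and so belongs to $P_{j+1}$.

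Since $(s_0,s_0)\in P_\pi$, we obtain $g^\star\le\rho(\pi)$. Hence $g^\star\le\rho^\star$.

\pstep{Step 2: Building the certificate.}
Take $g=g^\star$ and $P=P^g$, and let $\sigma$ be an optimal positional strategy of the minimizer in $\Gamma(P)$. The set $P$ consists of the positions of value at most $g$ in this game. A play that starts in $P$ and follows $\sigma$ therefore stays in $P$. In particular, $\sigma(c,b)$ is $P$-safe for all $(c,b)\in P$, and every cycle of such a play has mean payoff at most $g$.

Let $d(c,b)$ be the largest sum of the payoffs, each reduced by $g$, over finite plays from $(c,b)$ that follow $\sigma$, including the empty play. Removing a cycle does not decrease this sum, so
\[
0\le d\le2Rn^2.
\]
Prepending one round to a maximizing play gives (C1).

Write $x\succeq y$ if there is a path of positive length from $x$ to $y$ in the digraph $P$. The classes are the equivalence classes of mutual $\succeq$ on $\{x:x\succeq x\}$. One of them contains $s_0$, and (C3) holds.

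For (C2), let $c,c'$ belong to one class, and let $a,a'$ be $P$-safe at $c,c'$, respectively. Choose a path $(c,x_1,\dots,c')$ of positive length, and advance it under $w$ with last action $a'$. Then
\[
f(c,a,w)\ \succeq\ f\big(c,\sigma(c,x_1),w\big)\ \succeq\ f(c',a',w),
\]
where the first relation holds because $a$ is safe. The reverse relation follows by symmetry. All these successors therefore lie in one class.

\pstep{Step 3: Bounding the regret.}
Compare the ring controller with an arbitrary benchmark trajectory from $s_0$. The class of $s_0$ covers $s_0$, so by Lemma~\ref{lem:step} the controller's class always covers the benchmark's state. Here $\eta=g^\star$ and $\tau_n=ng^\star$, so the additive term in \eqref{eq:step} is $4ng^\star$.

Both $d$ and $\lambda$ lie in $[0,2Rn^2]$, and $\Psi$ is a sum over fewer than $2n$ edges. Hence $|\Psi|\le4Rn^3$. Telescoping \eqref{eq:step} over the stay in one region leaves a boundary term of at most $8Rn^3$. At most $n$ regions are visited, and each step between regions costs at most $2R$. Thus
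\[
\Regret_T(\hat\pi)\le4ng^\star T+8Rn^4+2Rn,
\]
which implies \eqref{eq:average}.

For integer rewards, $g^\star$ is zero or a cycle mean with denominator at most $n^2$. The set $P^g$ increases with $g$, so $g^\star$ is found by bisection over these fractions. Each trial solves at most $n^2+1$ mean-payoff games, which gives the stated running time.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

In any system with $n$ states, a filter with $n$ states suffices to compete with all lookahead benchmarks simultaneously, up to a factor that depends only on $n$. For long-run regret, the best such factor has order $n$, and no larger fixed amount of memory improves this order.

Several questions remain open. For discounted regret, our results only place the best factor that is uniform in $\gamma$ between $n-1$ and $228n^2$. The capacity-expansion example uses exponentially large rewards, so a smaller factor may be possible when the rewards are polynomially bounded integers. Finally, our lower bounds concern the memory of deterministic controllers. They do not exclude better factors for randomized controllers, or for efficiently computable controllers whose memory grows with the rewards.

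\end{document}
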